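\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\sm}{\mathsf m}
\DeclareMathOperator{\logit}{logit}

\title{Choosing the Loss in Automatic Debiased Machine Learning:\\
Double Robustness and Sharp Higher-Order Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic debiased machine learning (autoDML) estimates a functional of a risk
minimizer by means of the loss and a Hessian Riesz representer. It is doubly
robust when the risk is quadratic and the functional is linear. Otherwise, the
existing theory asks for an $n^{-1/4}$ rate on the minimizer. Many losses
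identify the same parameter, and we determine how much robustness can be gained
by choosing among them. For real-valued M-estimands, the remainder of the best
loss has order $2$, $3$ or $\infty$, and we characterize the targets in each
class. Every smooth link has an essentially unique loss with a cubic remainder,
whose coefficient is a Schwarzian derivative. For log odds it is the exponential
loss. With this loss, Riesz regression becomes Neyman-orthogonal and an
$n^{-1/6}$ rate replaces the $n^{-1/4}$ rate. We prove a matching minimax lower
bound, and a quadratic lower bound for the other losses. For $q$-dimensional
M-estimands, order $q+2$ is locally attainable and order $q+3$ forces exact
double robustness. In any dimension, finite or infinite, a doubly robust loss can
locally be replaced by a quadratic one.
\end{abstract}

\section{Introduction}

Many parameters in causal inference are averages of a feature of a conditional
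distribution, such as its mean, log odds or median. The feature is learned by
minimizing a risk, and the plug-in estimate is then corrected for its first-order
bias. Automatic debiased machine learning (autoDML) learns this correction from
the data \citep{cns}. \citet{vdl} extended the method to smooth functionals of a
general M-estimand $\theta_0$, that is, of the minimizer of a risk over a linear
space. Their correction is the derivative of the loss in the direction of the
\emph{Hessian Riesz representer} $\alpha_0$.

For a known loss, the remaining bias has two parts. One is a product of the
errors in $\theta_0$ and $\alpha_0$. The other is bounded by
$\|\theta_n-\theta_0\|^2$, and persists even if $\alpha_0$ is known.
\citet{vdl} show that the second part vanishes for linear functionals under
quadratic risks. In every other case, their Condition B3 requires
$\|\theta_n-\theta_0\|=o_p(n^{-1/4})$.

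They also note that several losses can identify one parameter. In a nonparametric
model these losses have different representers but the same influence function,
so the choice among them has no effect to first order. It does affect the
remainder. Suppose that $\theta_0$ is a conditional log odds, that the target is
$E_0[g(X)\theta_0(X)]$, and put $\delta=\theta_n-\theta_0$. Under the logistic
loss, the second part of the bias is quadratic in $\delta$. Under the exponential
loss, it equals
\[
E_0\bigl[g\,\{\delta-2\sinh(\delta/2)\}\bigr]
=-\tfrac1{24}E_0[g\,\delta^3]+\cdots .
\]
This raises the question that we study. \emph{For a given parameter, how small
can the remainder of autoDML be made by choosing the loss and the M-estimand?}

\subsection{Contributions of this work}

We obtain four results.
\begin{enumerate}
\item[(i)] We prove a converse to the double robustness result of \citet{vdl}. If
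any loss is doubly robust for a parameter, then locally so is a quadratic loss
with a linear functional. This determines the functions $\phi$ for which
$E[\phi(E[Y\mid X])]$ has a doubly robust loss.
\item[(ii)] We classify real-valued M-estimands. The best order of the remainder
is $\infty$ for ratios of expectations, $3$ for other smooth monotone functions
of such ratios, and $2$ for all remaining targets. The loss of order $3$ is
explicit and essentially unique. We call it the \emph{Halley loss}.
\item[(iii)] We show that $q+2$ is the largest order that a $q$-dimensional
M-estimand can have without being doubly robust.
\item[(iv)] We show that autoDML with the Halley loss is asymptotically linear
under an $n^{-1/6}$ rate and the usual product condition. In a missing-data
model, its error is minimax optimal given the accuracy of the nuisance estimates.
This is a third regime, between the doubly robust and quadratic regimes of
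\citet{js}.
\end{enumerate}

Section~\ref{sec:overview} gives definitions, examples and related work.
Section~\ref{sec:class} contains the classification, and Section~\ref{sec:theory}
its statistical consequences. All proofs are in the appendices.

\section{Overview of the problem}\label{sec:overview}

\subsection{Representations and their order}

Let $Z\sim P_0\in\cP$, and write $Pf=\int f\,dP$. A \emph{representation} of a
parameter $\Psi$ consists of a linear space $\cH$, a loss $\ell(z,\theta)$ and a
functional $m(z,\theta)$ such that
\[
\Psi(P)=\psi_P(\theta_P),\qquad \theta_P=\arg\min_{\theta\in\cH}L_P(\theta),
\]
where $L_P(\theta)=P\ell(\cdot,\theta)$ and $\psi_P(\theta)=Pm(\cdot,\theta)$.
The Hessian Riesz representer $\alpha_P$ solves
$\partial^2L_P(\theta_P)(\alpha_P,h)=\partial\psi_P(\theta_P)(h)$ for all
$h\in\cH$. A subscript $0$ refers to $P_0$. The autoDML estimator is
\[
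\widehat\psi_n=P_n\{m(\cdot,\theta_n)-\partial\ell(\cdot,\theta_n)(\alpha_n)\}.
\]
At fixed nuisance values $(\theta,\alpha)$, its bias is
$R_P(\theta)-\partial L_P(\theta)(\alpha-\alpha_P)$, where
\begin{equation}\label{eq:R}
R_P(\theta):=\psi_P(\theta)-\Psi(P)-\partial L_P(\theta)(\alpha_P).
\end{equation}
Since $\partial L_P(\theta_P)=0$, the second term of the bias is a product of
errors. We call the representation \emph{doubly robust} if $R_P\equiv0$ for every
$P\in\cP$.

We consider losses without further nuisance parameters. If these were allowed,
every parameter with an uncentered influence function $\chi_\eta$ would have the
quadratic loss $\{\theta-\chi_\eta(z)\}^2$, and the remainder would only move
from $\theta$ to $\eta$.

Finite orders are defined for targets of the form
$\Psi(P_0)=E_0[g(X)T(F_X)]$. Here $F_x$ is the law of an outcome $Y$ given $X=x$,
$T$ is a real functional on a set $\cF$ of laws, and $g$ is a weight that need
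not be known. A \emph{$q$-dimensional representation of $T$} consists of a loss
$\ell(y,t)$ and a function $\sm(t)$, for $t$ in an open subset of $\R^q$, with
the following properties. Throughout, smooth means $C^\infty$.
\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*,series=A]
\item\label{A:rep} \textit{(Identification.)} The functions $\sm$ and
$L_F:=F\ell$ are smooth in $t$. For each $F\in\cF$, the risk $L_F$ has a
minimizer $t_F$, which is its only stationary point. Moreover,
$\nabla^2L_F(t_F)\succ0$ and $T(F)=\sm(t_F)$.
\item\label{A:rich} \textit{(Mixtures.)} The set $\cF$ is convex, every segment
in $\cF$ can be extended in $\cF$ beyond both endpoints, and $T$ is not constant.
\end{enumerate}
Condition~\ref{A:rich} allows, for example, all strictly positive laws on a
finite set, or all smooth positive densities on a compact interval. Put
\[
a_F=\{\nabla^2L_F(t_F)\}^{-1}\nabla\sm(t_F),\qquad
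R_F(t)=\sm(t)-T(F)-a_F^\top\nabla L_F(t).
\]
When $\cH$ is unrestricted and $\psi_0(\theta)=E_0[g\,\sm(\theta)]$, we have
$\alpha_0(x)=g(x)a_{F_x}$, and \eqref{eq:R} equals
$E_0[g(X)R_{F_X}(\theta(X))]$. We say that the representation has \emph{order
$\nu$} if
\[
R_F(t)=O(|t-t_F|^\nu)\quad\text{as }t\to t_F,\text{ for every }F\in\cF .
\]
Every representation has order $2$.

\subsection{Connection to Halley's method}

Let $\mu$ be a smooth inverse link with $\mu'>0$, and let $T(F)=\mu^{-1}(E_FY)$.
For each smooth $w>0$, this target is identified by the loss with derivative
\begin{equation}\label{eq:w}
\ell'(y,t)=w(t)\{\mu(t)-y\}.
\end{equation}
The \emph{Halley loss} is the choice
\begin{equation}\label{eq:halley}
\ell'(y,t)=\frac{\mu(t)-y}{\sqrt{\mu'(t)}} .
\end{equation}
The name comes from root finding. Newton's method applied to $f/\sqrt{f'}$ is
Halley's cubically convergent method for solving $f=0$ \citep{alefeld}. As in
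that setting, the cubic term is governed by the Schwarzian derivative
\[
S\mu=\frac{\mu'''}{\mu'}-\frac32\Bigl(\frac{\mu''}{\mu'}\Bigr)^2 .
\]

\subsection{Examples}

\begin{example}[Average effects on a link scale]\label{ex:link}
Let $X=(A,W)$ with a binary treatment $A$ and propensity score $\pi_0$. Let
$\theta_0=\mu^{-1}(E_0[Y\mid X])$ and
$\Psi(P_0)=E_0[\theta_0(1,W)-\theta_0(0,W)]$, so that
$g=A/\pi_0-(1-A)/(1-\pi_0)$. Three common links give the following losses.
\begin{center}
\begin{tabular}{lll}
Link & Halley loss, up to a factor & $S\mu(t)$\\ \hline
logit & $(1-y)e^{t/2}+ye^{-t/2}$ & $-1/2$\\
log & $e^{t/2}+ye^{-t/2}$ & $-1/2$\\
probit & $\int_0^t e^{s^2/4}\{\Phi(s)-y\}\,ds$ & $-1-t^2/2$
\end{tabular}
\end{center}
The first is the exponential loss of boosting \citep{fht}. \qed
\end{example}

\begin{example}[Conditional quantiles]\label{ex:quant}
Let $T(F)$ be the $\tau$-quantile, and let $\cF$ consist of the smooth positive
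densities on a compact interval. The check loss satisfies \ref{A:rep}, with
$L_F'(t)=F(Y\le t)-\tau$. \qed
\end{example}

\subsection{Related work}

\citet{rsr} derive the form of the influence function for parameters whose bias
is exactly a product of the errors in two real-valued nuisance functions. The
doubly robust case of our scalar classification agrees with their result.
\citet{ceinr} show that a given orthogonal moment is doubly robust when its
expectation is affine in the first step; see also \citet{eg}. We instead fix only
the parameter, and vary the loss, the M-estimand and its dimension. We also treat
the finite orders, which these results do not address.

Higher-order remainders are usually obtained by changing the estimating function.
Examples are higher-order influence functions \citep{hoif}, the related
corrections of \citet{cs}, and higher-order orthogonal moments \citep{msz,bjw}.
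These reduce the dependence on all nuisances, and use $U$-statistics or
additional model structure. We keep the first-order estimator and its product
term, and remove the quadratic term in $\theta_n-\theta_0$. Losses have also been
tailored to doubly robust estimation by \citet{vv} and \citet{tan}. There, the
estimating function is given and the loss determines the limit of a misspecified
fit.

\citet{bkw} introduced the structure-agnostic minimax framework that we use.
Within it, and under nondegeneracy conditions, \citet{js} show that first-order
debiasing is optimal in two regimes, one with a product remainder and one with an
additional quadratic term. Theorem~\ref{thm:minimax} exhibits a cubic regime, and
shows that the regime depends on the loss as well as on the parameter.

Several tools are classical. The first step in the proof of
Theorem~\ref{thm:scalar} is Osband's principle \citep{osband,gneiting}.
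Parametrizations that cancel the third derivative of a fixed likelihood go back
to \citet{anscombe}; here the target fixes the link and the loss is chosen. The
proof of Theorem~\ref{thm:vector}(i) differentiates an osculating rational
function with respect to its base point, as in \citet{gtt}. The lower bounds use
the duality between moment matching and best approximation \citep{lns}.

\section{Classification of robust losses}\label{sec:class}

\subsection{Exact double robustness}

Our first result holds for general spaces $\cH$, under one condition.
\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*,resume=A]
\item\label{A:hilb} \textit{(Differentiability.)} The model $\cP$ is convex, and
$\cH$ is an inner product space that contains every $\theta_P$ and $\alpha_P$.
Each $L_P$ is twice, and each $\psi_P$ once, G\^ateaux differentiable. At
$\theta_0$, the first derivatives are bounded linear forms and the second
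derivatives are bounded symmetric bilinear forms. The form
$\partial^2L_0(\theta_0)$ is coercive.
\end{enumerate}
Let $\widetilde L_P$ be the quadratic Taylor polynomial of $L_P$ at $\theta_0$,
and let $\widetilde\psi_P$ be the linear Taylor polynomial of $\psi_P$. The
expansion point does not change with $P$, so both are affine in $P$. When
derivatives pass under the integral, they are the expectations of the Taylor
polynomials of $\ell$ and $m$.

\begin{theorem}[Reduction to a quadratic risk]\label{thm:quad}
Suppose that a doubly robust representation satisfies \ref{A:hilb}. Let $P\in\cP$
be such that $\partial^2L_P(\theta_0)$ is coercive, and let $\widetilde\theta_P$
minimize $\widetilde L_P$ over the completion of $\cH$. Then
$\widetilde\psi_P(\widetilde\theta_P)=\Psi(P)$, and the Hessian Riesz representer
of $(\widetilde L_P,\widetilde\psi_P)$ is $\alpha_P$.
\end{theorem}

A search over all losses thus reduces to a question about resolvents. To
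illustrate, let $Y$ be binary, fix the law of $X$ and a number $u_0\in(0,1)$, and
let $\cP_\epsilon$ be the set of laws with
$\|E[Y\mid X]-u_0\|_\infty<\epsilon$. Let $P_0$ have conditional mean $u_0$.

\begin{corollary}\label{cor:spectral}
The parameter $E[\phi(E[Y\mid X])]$ has a doubly robust representation satisfying
\ref{A:hilb} on some $\cP_\epsilon$ if and only if, for $u$ near zero,
\begin{equation}\label{eq:spectral}
\phi(u_0+u)=c_0+c_1u+u^2\int\frac{\sigma(d\lambda)}{1+\lambda u}
\end{equation}
for some constants $c_0,c_1$ and some finite signed measure $\sigma$ with compact
support in $\R$. This holds for $\phi=\logit$. It fails for $\phi(u)=u^3$ and
for $\phi(u)=e^u$.
\end{corollary}

The functions in \eqref{eq:spectral} are locally the differences of operator
convex functions \citep{bs}. For the average of a cubed regression function, no
such loss is doubly robust, however large the space $\cH$.

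\subsection{Real-valued M-estimands}

Let $q=1$ and $\sm(t)=t$. The case $\sm'\neq0$ reduces to this one, because the
loss with derivative $\pm\ell'(y,\sm^{-1}(t))$ has the same remainder. Write
$V_F=L_F'$, and let $I$ be the range of $T$.

\begin{theorem}[Trichotomy]\label{thm:scalar}
Assume \ref{A:rep} and \ref{A:rich}. Then $I$ is an open interval, and the
following hold on $I$.
\begin{enumerate}
\item[(i)] The representation has order $3$ if and only if
\begin{equation}\label{eq:form}
V_F(t)=\frac{\mu(t)\,F\xi_0-F\xi_1}{\sqrt{\mu'(t)}}\qquad\text{for all }F\in\cF,
\end{equation}
for a smooth $\mu$ with $\mu'>0$ and functions $\xi_0,\xi_1$ of $y$ with
$F\xi_0>0$. In that case $T(F)=\mu^{-1}(F\xi_1/F\xi_0)$. Conversely,
\eqref{eq:form} defines a representation of every target of this form.
\item[(ii)] For a given $T$, a representation of order $3$ is unique up to a
constant factor in $V_F$. Its remainder is
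\[
R_F(t_F+\delta)=\tfrac1{12}S\mu(t_F)\,\delta^3+O(\delta^4).
\]
\item[(iii)] If the representation has order $4$, then every $L_F$ is quadratic,
$R_F\equiv0$, and $T$ is a ratio of expectations.
\end{enumerate}
\end{theorem}

The best order is therefore $\infty$, $3$ or $2$, according to whether $T$ is a
ratio of expectations, some other smooth function $\mu^{-1}$ of such a ratio, or
neither. For the three links in Example~\ref{ex:link} it is exactly $3$. In
Example~\ref{ex:quant} it is $2$. Indeed, Step~1 of the proof shows that
$F(Y\le t)-\tau$ equals $V_F(t)$ times a factor that does not depend on $F$.
Under \eqref{eq:form}, the functions $t\mapsto F(Y\le t)-\tau$ would then span at
most two dimensions.

\subsection{Vector-valued M-estimands}

\citet{vdl} allow several functions to minimize one coupled risk. A target can
then be represented with more components than its identification requires. The
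next theorem shows that each added component can raise the order by one, and that
this is the limit.

\begin{theorem}[The largest finite order is $q+2$]\label{thm:vector}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] Assume \ref{A:rep} and \ref{A:rich}. If a $q$-dimensional
representation has order $q+3$, then $R_F(t_G)=0$ and $\nabla R_F(t_G)=0$ for all
$F,G\in\cF$. Consequently, whenever the inverse exists,
\begin{equation}\label{eq:newton}
T(F)=\sm(t_G)-\nabla\sm(t_G)^\top\{\nabla^2L_F(t_G)\}^{-1}\nabla L_F(t_G).
\end{equation}
\item[(ii)] Let $\phi$ be smooth with $\phi'(u_0)\ne0$. For some $\epsilon>0$,
the target $T(F)=\phi(E_FY)$ has a $q$-dimensional representation of order $q+2$
on $\{F:|E_FY-u_0|<\epsilon\}$. Its risks are strongly convex on a ball in
$\R^q$, and $\sm$ is linear.
\end{enumerate}
\end{theorem}

Part (i) gives double robustness over all values that the M-estimand can take. By
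\eqref{eq:newton}, it also forces $T$ to be a rational function along every line
in $\cF$. For the log odds, the best local order in dimension $q$ is therefore
exactly $q+2$. Corollary~\ref{cor:spectral} shows that double robustness is
reached in infinite dimensions.

The role of part (ii) is to show that the threshold is sharp. For $q\ge2$, the
direction of the constructed representer locally determines the conditional mean,
so learning it is no easier than learning the mean. We therefore develop the
statistical theory for $q=1$, where an unknown weight $g$ makes $\theta_0$ and
$\alpha_0$ variation independent.

\section{Theoretical results for the Halley loss}\label{sec:theory}

\subsection{Asymptotic linearity}

Let $\mu:\R\to\R$ be smooth with $\mu'>0$, and let $\ell$ be the loss
\eqref{eq:halley}. Let $\cH$ be a linear space of bounded functions of $X$. Norms
are taken under $P_0$, and $M$ is a constant.
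\begin{enumerate}[label=\textbf{B\arabic*)},ref=B\arabic*]
\item\label{B:model} \textit{(Model.)} We have $|Y|\le M$ and
$E_0[Y\mid X]=\mu(\theta_0(X))$ with $\theta_0\in\cH$.
\item\label{B:fun} \textit{(Functional.)} The map $m(z,\cdot)$ is linear,
$\|m(\cdot,h)\|_2\le M\|h\|_2$ for $h\in\cH$, and $\alpha_0\in\cH$.
\end{enumerate}
Write $\ell'(\theta)$ for $z\mapsto\ell'(y,\theta(x))$, and similarly for
$\ell''$. Put
\[
G_0(h,h')=P_0\bigl[\sqrt{\mu'(\theta_0)}\,hh'\bigr],\qquad
\chi_0=m(\cdot,\theta_0)-\Psi(P_0)-\alpha_0\ell'(\theta_0).
\]
The generalized Riesz regression of \citet{vdl} has population risk
\[
\mathcal R_\theta(\alpha)=P_0[\ell''(\theta)\alpha^2-2m(\cdot,\alpha)].
\]

\begin{theorem}[Cubic von Mises expansion]\label{thm:al}
Assume \ref{B:model} and \ref{B:fun}. Uniformly over $\theta,\alpha\in\cH$
bounded by $M$,
\begin{align}
\psi_0(\theta)-\Psi(P_0)-P_0[\alpha\ell'(\theta)]
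&=G_0(\alpha_0-\alpha,\theta-\theta_0)+O(\|\theta-\theta_0\|_3^3),\label{eq:vm}\\
\|\alpha-\alpha_0\|_2^2
&\lesssim\{\mathcal R_\theta(\alpha)-\mathcal R_\theta(\alpha_0)\}_+
+\|\theta-\theta_0\|_4^4.\label{eq:orth}
\end{align}
Let $\theta_n,\alpha_n\in\cH$ be bounded by $M$ and independent of $P_n$. Put
$r_\theta=\|\theta_n-\theta_0\|_4$ and
$r_\alpha^2=\{\mathcal R_{\theta_n}(\alpha_n)-\mathcal R_{\theta_n}(\alpha_0)\}_+$.
If
\[
r_\theta=o_p(n^{-1/6}),\qquad r_\alpha=o_p(1),\qquad
r_\theta r_\alpha=o_p(n^{-1/2}),
\]
then $\widehat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2})$.
\end{theorem}

Inequality \eqref{eq:orth} expresses the Neyman orthogonality of the Riesz loss.
It is needed for \eqref{eq:vm} to be useful: if $\alpha_n$ inherited the error of
$\theta_n$ to first order, the product term would again be quadratic. When $\cH$
is unrestricted, $\alpha_0\ell'(\theta_0)=g\{\mu(\theta_0)-Y\}/\mu'(\theta_0)$
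for every loss in \eqref{eq:w}, so the Halley loss costs no efficiency. When
$\cH$ is restricted, it may be less efficient than the likelihood.

The conditions of Theorem~\ref{thm:al} improve on an $n^{-1/4}$ requirement when
$\alpha_0$ is the easier function to learn. There is also a gain when the two
functions are equally hard. For this we train them on separate samples, as in
\citet{nr}. Let $\cH_k\subset\cH$ have dimension $k$, with
$\|h\|_\infty\le M\sqrt k\,\|h\|_2$ on $\cH_k$. Let $b_\theta$ and $b_\alpha$ be
the $L^2$ distances from $\theta_0$ and $\alpha_0$ to $\cH_k$.

\begin{corollary}\label{cor:sieve}
Assume \ref{B:model} and \ref{B:fun}, and take three independent samples of size
$n$. Compute $\theta_n\in\cH_k$ from the first. Let $\alpha_n$ minimize the
empirical version of $\mathcal R_{\theta_n}$ over $\cH_k$ on the second. Compute
$\widehat\psi_n$ on the third. If
\[
\|\theta_n-\theta_0\|_\infty=o_p(n^{-1/6}),\quad k\log n=o(n^{2/3}),\quad
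b_\alpha=o(n^{-1/6}),\quad b_\theta b_\alpha=o(n^{-1/2}),
\]
then $\widehat\psi_n-\Psi(P_0)=P_n\chi_0+o_p(n^{-1/2})$.
\end{corollary}

Rotating the three samples and averaging gives the same expansion for the pooled
sample. As an application, let $X$ have a density on $[0,1]^d$ that is bounded
above and below. Let $\theta_0$ and $g$ be $s$-H\"older, so that
$\alpha_0=g/\sqrt{\mu'(\theta_0)}$ is too. Take tensor-product splines of order
greater than $s$, with $k\asymp n^{d/(4s)}\log n$. Let $\theta_n$ be the spline
quasi-interpolant of an estimator with the optimal uniform rate
$(\log n/n)^{s/(2s+d)}$ \citep{stone}. All conditions then hold for $s>3d/8$,
whereas a guaranteed $o_p(n^{-1/4})$ rate requires $s>d/2$. Higher-order
influence functions can tolerate less smoothness \citep{hoif}. The estimator here
is still first-order autoDML.

\subsection{Minimax optimality}

We next show that the cubic term cannot be removed by any estimator. Let $X$ be
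uniform on $[0,1]$, let $A$ and $Y$ be binary, and observe $(X,A,AY)$. Put
\[
\theta_P=\mu^{-1}(E_P[Y\mid A=1,X]),\qquad \pi_P=P(A=1\mid X),\qquad
\Psi(P)=\int_0^1\theta_P .
\]
Use the loss $A\ell$, with $\ell$ as in \eqref{eq:w}. Its representer is
$\alpha_P=1/\{\pi_P\,\omega(\theta_P)\}$, where $\omega=w\mu'$. Fix constant
pilot estimates $\bar\theta$ and $\bar\alpha$ such that $\mu(\bar\theta)$ and
$1/\{\bar\alpha\,\omega(\bar\theta)\}$ lie in $(0,1)$. Define
\[
\mathfrak M_n(e,f)=\inf_{\widehat\psi}\ \sup\Bigl\{E_P|\widehat\psi-\Psi(P)|:
\|\theta_P-\bar\theta\|_\infty\le e,\
\|\bar\alpha/\alpha_P-1\|_\infty\le f\Bigr\},
\]
where the infimum is over all estimators based on $n$ observations.

\begin{theorem}[Structure-agnostic rates]\label{thm:minimax}
There is $e_0>0$ such that the following hold for $n^{-1/2}\le e\le e_0$ and
$0<f\le e_0$, with constants that do not depend on $n$, $e$ or $f$.
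\begin{enumerate}
\item[(i)] For the Halley loss, if $S\mu(\bar\theta)\ne0$, then
\[
\mathfrak M_n(e,f)\asymp n^{-1/2}+ef+e^3,
\]
and autoDML attains this rate.
\item[(ii)] For any loss with $(w^2\mu')'(\bar\theta)\ne0$,
\[
\mathfrak M_n(e,f)\gtrsim n^{-1/2}+ef+\min(e^2,f).
\]
\end{enumerate}
\end{theorem}

Every loss in \eqref{eq:w}, other than a multiple of the Halley loss, satisfies
the hypothesis of (ii) on a nonempty open set of values $\bar\theta$. If its
representer is known only at a slower than parametric rate, root-$n$ estimation
requires $e\lesssim n^{-1/4}$. For example, take the logit link,
$\bar\theta\ne0$, $e=n^{-1/6}$ and $f=n^{-1/3}$. The minimax error is of order
$n^{-1/2}$ for the exponential loss, and at least of order $n^{-1/3}$ for the
logistic loss. Note that $f$ measures the error in a different representer in the
two cases.

\section{Conclusion}

The quadratic remainder of autoDML depends on the loss. For a conditional mean on
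a link scale, an essentially unique loss removes it. The same loss makes Riesz
regression orthogonal, and leaves a cubic term that is statistically unavoidable.
Exact double robustness is more rigid. It reduces to the quadratic case, and it
is forced once the order exceeds the dimension of the M-estimand by three.

Some questions remain. Theorem~\ref{thm:vector}(ii) is local in the conditional
mean, and for $q\ge2$ we have not described all targets that attain a given
order. In particular, we do not know whether a vector-valued loss can give
quantiles order $3$. Theorem~\ref{thm:al} uses $L^4$ rates and requires $\cH$ to
contain the true regression on the link scale. Finally, we have not studied
finite-sample performance.

\appendix

\section{Proofs for Section~\ref{sec:class}}

\subsection{Proofs of Theorem~\ref{thm:quad} and Corollary~\ref{cor:spectral}}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
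Differentiating $R_P\equiv0$ at $\theta_0$ gives
\[
\partial\psi_P(\theta_0)(h)=\partial^2L_P(\theta_0)(\alpha_P,h)
\]
for $h\in\cH$, and by continuity on its completion. Hence $\alpha_P$ is the
representer of the quadratic problem. The minimizer of that problem satisfies
$\partial^2L_P(\theta_0)(\widetilde\theta_P-\theta_0,h)=-\partial L_P(\theta_0)(h)$.
Take $h=\widetilde\theta_P-\theta_0$ in the first identity and $h=\alpha_P$ in
the second. By symmetry of the Hessian,
\[
\widetilde\psi_P(\widetilde\theta_P)
=\psi_P(\theta_0)-\partial L_P(\theta_0)(\alpha_P)
=\Psi(P)+R_P(\theta_0)=\Psi(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
\textit{Necessity.} Let $P_u$ have constant conditional mean $u_0+u$, so that
$P_u$ is affine in $u$. Give the completion of $\cH$ the inner product
$\partial^2L_0(\theta_0)$. At $\theta_0$, the risk under $P_u$ has gradient $ub$
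and Hessian $\mathrm{Id}+uB$, for a vector $b$ and a bounded self-adjoint
operator $B$. The functional has value $m_0+um_1$ and gradient $d_0+ud_1$. For
small $|u|$, Theorem~\ref{thm:quad} gives
\begin{align*}
\phi(u_0+u)&=m_0+um_1-u\langle d_0+ud_1,(\mathrm{Id}+uB)^{-1}b\rangle\\
&=m_0+u\{m_1-\langle d_0,b\rangle\}
+u^2\langle Bd_0-d_1,(\mathrm{Id}+uB)^{-1}b\rangle .
\end{align*}
The spectral theorem yields \eqref{eq:spectral}.

\textit{Sufficiency.} Let $\cH=L^2(P_X\otimes|\sigma|)$ and $y'=y-u_0$. Take
\[
\ell=\int\bigl\{\tfrac12(1+\lambda y')\theta(x,\lambda)^2-y'\theta(x,\lambda)\bigr\}
\,|\sigma|(d\lambda),\qquad
m=c_0+c_1y'+y'\!\int\theta(x,\lambda)\,\sigma(d\lambda).
\]
For small $\epsilon$ the risk is strongly convex. Its minimizer is
$u(x)/\{1+\lambda u(x)\}$, where $u(x)=E[Y\mid X=x]-u_0$. This represents the
parameter. The risk is quadratic and the functional is affine, so $R_P\equiv0$.

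\textit{Examples.} We have
$\logit(u_0+u)-\logit(u_0)=u\int_{-1/(1-u_0)}^{1/u_0}(1+\lambda u)^{-1}d\lambda$.
This has the form \eqref{eq:spectral}, since
$u/(1+\lambda u)=u-\lambda u^2/(1+\lambda u)$. In general, the right side of
\eqref{eq:spectral} extends analytically to the upper half-plane. On the ray
$\arg u=\pi/4$ it is $O(|u|^2)$ at infinity, because $|1+\lambda u|\ge2^{-1/2}$
there. Neither $(u_0+u)^3$ nor $e^{u_0+u}$ obeys this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\textit{Step 1: Osband's principle.} Fix $t\in I$. Choose $F_0,F_1\in\cF$ with
$T(F_0)=t\ne T(F_1)$, so that $V_{F_1}(t)\ne0$. By the implicit function theorem,
$T$ is smooth along lines in $\cF$. Its derivative at $F_0$ toward $F_1$ is
$-V_{F_1}(t)/V_{F_0}'(t)\neq0$. Hence $I$ is an open interval.

Let $U$ be an affine functional on $\cF$ that vanishes wherever $T=t$. For
$F\in\cF$ and small $\epsilon>0$, Condition~\ref{A:rich} shows that
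\[
G=F_0+\epsilon\Bigl\{(F-F_0)-\frac{V_F(t)}{V_{F_1}(t)}(F_1-F_0)\Bigr\}
\]
belongs to $\cF$. Since $V_G(t)=0$, we have $T(G)=t$ and $U(G)=0$. That is,
\begin{equation}\label{eq:osband}
U(F)=\frac{U(F_1)}{V_{F_1}(t)}\,V_F(t)\qquad\text{for all }F\in\cF .
\end{equation}

\textit{Step 2: a differential equation.} The remainder is
$R_F(t)=t-t_F-V_F(t)/V_F'(t_F)$. It has order $3$ if and only if $V_F''(t_F)=0$
for all $F$. By \eqref{eq:osband} with $U(F)=V_F''(t)$, this is equivalent to
\begin{equation}\label{eq:hill}
V_F''=c\,V_F\quad\text{on $I$, for all }F\in\cF,
\end{equation}
with a single function $c$. This function is smooth, because it locally equals
$V_{F_1}''/V_{F_1}$.

\textit{Step 3: solving it.} Assume \eqref{eq:hill}. The set $\{V_F:F\in\cF\}$
lies in the two-dimensional solution space and omits zero. By \ref{A:rich} it is
convex and relatively open, so some linear functional is positive on it. We can
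therefore choose a basis $v_0,v_1$ such that
\[
V_F=x_0(F)v_1-x_1(F)v_0,\qquad x_0(F)>0 .
\]
The primitives of $v_0$ and $v_1$ from a point $t_0$ are linearly independent.
Evaluating $L_F(t)-L_F(t_0)$ at two suitable points $t$ and solving for the
coefficients shows that $x_j(F)=F\xi_j$, where each $\xi_j$ is a linear
combination of values of the loss.

The function $v_0$ has no zero in $I$. Otherwise, $v_0(t_F)=0$ would imply
$v_1(t_F)=0$, although the Wronskian of the basis is a nonzero constant. Changing
the signs of $v_0$ and $\xi_1$ if needed, take $v_0>0$, and put $\mu=v_1/v_0$.
Then $v_0^2\mu'$ is the Wronskian, and it is positive because $V_F'(t_F)>0$. Thus
$v_0$ is a constant multiple of $(\mu')^{-1/2}$. Absorbing the constant into
$\xi_0$ and $\xi_1$ gives \eqref{eq:form}.

Conversely, differentiation shows that $(\mu')^{-1/2}$ and $\mu(\mu')^{-1/2}$
both solve \eqref{eq:hill} with $c=-S\mu/2$. The function in \eqref{eq:form}
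vanishes only at $\mu^{-1}(F\xi_1/F\xi_0)$, where its derivative is
$\sqrt{\mu'}\,F\xi_0>0$. This proves (i).

\textit{Step 4: uniqueness and the cubic term.} Let $\widetilde V_F$ come from a
second representation of order $3$. By \eqref{eq:osband}, $\widetilde V_F=hV_F$
for a smooth function $h$. At $t_F$ we get $0=\widetilde V_F''=2h'V_F'$, so $h$
is constant. By \eqref{eq:hill}, $V_F'''(t_F)=c(t_F)V_F'(t_F)$. Hence
$R_F(t_F+\delta)=-c(t_F)\delta^3/6+O(\delta^4)$, which proves (ii). Order $4$
forces $c\equiv0$ on $I$. Each $V_F$ is then affine in $t$, with coefficients
that are expectations under $F$. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:vector}(i)}

Let $F_u$ be a line in $\cF$ through $F$ and $G$, with $u$ in an open interval.
By the implicit function theorem, $\gamma(u)=t_{F_u}$ and $a(u)=a_{F_u}$ are
smooth. Since the risk is affine in $u$, we can write
\[
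\nabla^2L_{F_u}(\gamma(s))=H_s\{\mathrm{Id}+(u-s)N_s\},\qquad H_s\succ0,
\]
with $H_s$ and $N_s$ smooth in $s$. Using $\nabla\sm(\gamma(s))=H_sa(s)$, we get
\begin{equation}\label{eq:gradR}
\nabla R_{F_u}(\gamma(s))=H_s\bigl[a(s)-\{\mathrm{Id}+(u-s)N_s\}a(u)\bigr].
\end{equation}
The function $R_{F_u}(t)$ is jointly smooth and has order $q+3$ at $t=\gamma(u)$.
By Taylor's theorem, \eqref{eq:gradR} is $O(|u-s|^{q+2})$. Put
$a_j=a^{(j)}(s)/j!$. Comparing powers of $u-s$ gives
\begin{equation}\label{eq:rec}
a_{j+1}=-Na_j\qquad(0\le j\le q)
\end{equation}
at every $s$.

For $j\le q-1$, differentiate \eqref{eq:rec} in $s$ and use
$a_j'=(j+1)a_{j+1}$. This gives
\[
(j+2)a_{j+2}=-N'a_j-(j+1)Na_{j+1}=-N'a_j+(j+1)a_{j+2}.
\]
As $a_{j+2}=N^2a_j$, the matrix $N'+N^2$ annihilates $a,Na,\dots,N^{q-1}a$. By
the Cayley--Hamilton theorem, it annihilates $p(N)a$ for every polynomial $p$.

For $u$ close to $s$, put $v(s,u)=\{\mathrm{Id}+(u-s)N_s\}^{-1}a(s)$. This vector
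has the form $p(N)a$, so $N'v=-N^2v$. Differentiating in $s$,
\[
\{\mathrm{Id}+(u-s)N\}\,\partial_sv=a'+Nv-(u-s)N'v
=-Na+N\{\mathrm{Id}+(u-s)N\}v=0 .
\]
Hence $v(s,u)=v(u,u)=a(u)$. It follows that $a$ is real analytic and that
\eqref{eq:gradR} vanishes for $u$ near $s$. For fixed $s$, the right side of
\eqref{eq:gradR} is analytic in $u$, so it vanishes for all $u$. Integrating
along $\gamma$ from $u$ to $s$ now gives $R_{F_u}(\gamma(s))=0$.

Finally, $\nabla R_F(t_G)=0$ gives
$a_F=\{\nabla^2L_F(t_G)\}^{-1}\nabla\sm(t_G)$. Substituting this into
$R_F(t_G)=0$ yields \eqref{eq:newton}. \qed

\subsection{Proof of Theorem~\ref{thm:vector}(ii)}

Shift $Y$ so that $u_0=0$, and take $\sm(t)=e_1^\top t$. We construct a
one-parameter family of quadratic risks and take its envelope. Put
$\phi_j=(-1)^j\phi^{(j+1)}/(j+1)!$, so that $\phi_j'=-(j+2)\phi_{j+1}$.

\textit{Step 1: a differential system.} The unknowns are symmetric $q\times q$
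matrices $H,K$ and vectors $b,\gamma$, all depending on $s$. Write
\[
N=H^{-1}K,\qquad a=H^{-1}e_1,\qquad z_j=b^\top N^ja .
\]
When $a,Na,\dots,N^{q-1}a$ is a basis, define $\kappa$ by $\kappa^\top N^ja=0$
for $j\le q-2$ and $\kappa^\top N^{q-1}a=1$. Consider
\begin{equation}\label{eq:ode}
H'=K,\quad K'=\rho\,\kappa\kappa^\top,\quad b'=-N^\top b,\quad \gamma'=H^{-1}b,
\qquad \rho:=\frac{\phi_q'(s)+(q+2)z_{q+1}}{b^\top H^{-1}\kappa}.
\end{equation}

At $s=0$, take $H=\mathrm{Id}$ and $\gamma=\phi(0)e_1$. Let $K$ be tridiagonal,
with ones next to the diagonal and with diagonal $(\lambda,\dots,\lambda,\tau)$.
The vectors $K^je_1$ with $j\le q-1$ form a unit triangular basis that does not
involve $\tau$. Thus $\kappa=e_q$, and the equations $z_j=\phi_j(0)$ for
$j\le q-1$ determine $b$.

We have $e_q=p(K-\lambda\,\mathrm{Id})e_1$ for a fixed monic polynomial $p$ of
degree $q-1$. Hence $b^\top e_q$ is a polynomial in $\lambda$ with leading
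coefficient $\pm\phi'(0)$. Choose $\lambda$ so that $b^\top e_q\ne0$. Then $z_q$
is affine in $\tau$ with slope $b^\top e_q$, and we choose $\tau$ so that
$z_q=\phi_q(0)$. The right side of \eqref{eq:ode} is smooth near these initial
values, so the system has a smooth local solution.

\textit{Step 2: its consequences.} From \eqref{eq:ode}, $a'=-Na$ and
$N'=-N^2+\rho H^{-1}\kappa\kappa^\top$. By the definition of $\kappa$,
\begin{equation}\label{eq:kry}
(N^ja)'=-(j+1)N^{j+1}a+\mathbf 1\{j=q\}\,\rho H^{-1}\kappa\qquad(0\le j\le q).
\end{equation}
Therefore $z_j'=-(j+2)z_{j+1}$ for $j\le q-1$, and $z_q'=\phi_q'$. Downward
induction gives $z_j=\phi_j$ for all $j\le q$. Since $e_1^\top\gamma'=z_0=\phi'$,
we obtain $e_1^\top\gamma_s=\phi(s)$.

Equation \eqref{eq:kry} also gives $a^{(j)}/j!=(-N)^ja$ for $j\le q$. With
$M_s(u)=H_s+(u-s)K_s$, it follows that
\begin{equation}\label{eq:contact}
M_s(u)\,a_u=e_1+O(|u-s|^{q+1}),
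\end{equation}
uniformly for $s$ and $u$ near zero.

\textit{Step 3: the loss.} Define
\[
Q^s_u(t)=-u\,b_0^\top(t-\gamma_0)+\tfrac12(t-\gamma_0)^\top M_0(u)(t-\gamma_0)
+\tfrac12\int_0^s\rho_r(u-r)\{\kappa_r^\top(t-\gamma_r)\}^2dr .
\]
This function is quadratic in $t$ and affine in $u$. It satisfies
\[
\nabla^2Q_u^s=M_s(u),\qquad \nabla Q_u^s(\gamma_s)=-(u-s)b_s .
\]
Indeed, both identities hold at $s=0$, and by \eqref{eq:ode} their two sides have
equal derivatives in $s$.

Since $\kappa^\top\gamma'\ne0$, the equation $\kappa_s^\top(t-\gamma_s)=0$
defines a smooth function $s(t)$ near $\gamma_0$, with $s(\gamma_u)=u$. Put
\[
\ell(y,t)=Q_y^{s(t)}(t).
\]
If $E_FY=u$, then $L_F(t)=Q_u^{s(t)}(t)$. Both $\partial_sQ_u^s(t)$ and
$\partial_s\nabla Q_u^s(t)$ vanish at $s=s(t)$. The chain rule therefore gives
\[
\nabla L_F(t)=\nabla Q_u^s(t)\big|_{s=s(t)},\qquad \nabla^2L_F(t)=M_{s(t)}(u).
\]
For small $|u|$, the risk is thus strongly convex on a small ball around
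$\gamma_0$, with minimizer $t_F=\gamma_u$. Moreover, $\sm(t_F)=\phi(u)$ and
$a_F=a_u$. By \eqref{eq:contact},
\[
\nabla R_F(t)=e_1-M_{s(t)}(u)a_u=O(|s(t)-u|^{q+1})=O(|t-t_F|^{q+1}).
\]
Since $R_F(t_F)=0$, the representation has order $q+2$. \qed

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proofs of Theorem~\ref{thm:al} and Corollary~\ref{cor:sieve}}

\begin{proof}[Proof of Theorem~\ref{thm:al}]
Put $\delta=\theta-\theta_0$. The function $V_x(t)=E_0[\ell'(Y,t)\mid X=x]$
solves \eqref{eq:hill} and vanishes at $\theta_0(x)$, so $V_x''(\theta_0(x))=0$.
Taylor's theorem on a bounded interval gives, uniformly in $x$,
\begin{equation}\label{eq:taylor}
V_x(\theta)=\sqrt{\mu'(\theta_0)}\,\delta+O(|\delta|^3),\qquad
V_x'(\theta)=\sqrt{\mu'(\theta_0)}+O(\delta^2).
\end{equation}
Since $\psi_0(\delta)=G_0(\alpha_0,\delta)$, the first expansion gives
\eqref{eq:vm}, with remainder $O(P_0|\alpha||\delta|^3)$. The second gives
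\[
\mathcal R_\theta(\alpha)-\mathcal R_\theta(\alpha_0)
=G_0(\alpha-\alpha_0,\alpha-\alpha_0)+O(\|\delta\|_4^2\|\alpha-\alpha_0\|_2).
\]
Coercivity of $G_0$ and Young's inequality yield \eqref{eq:orth}.

At $(\theta_n,\alpha_n)$, the bias \eqref{eq:vm} is therefore
$O\{(r_\alpha+r_\theta^2)r_\theta+r_\theta^3\}=o_p(n^{-1/2})$. The difference
$\widehat\psi_n-\Psi(P_0)-P_n\chi_0$ is the sum of this bias and
\[
(P_n-P_0)\bigl[m(\cdot,\theta_n-\theta_0)-(\alpha_n-\alpha_0)\ell'(\theta_n)
-\alpha_0\{\ell'(\theta_n)-\ell'(\theta_0)\}\bigr].
\]
The integrand has $L^2$ norm
$O(\|\theta_n-\theta_0\|_2+\|\alpha_n-\alpha_0\|_2)=o_p(1)$. By independence and
Chebyshev's inequality, this term is $o_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sieve}]
Condition on the first sample. Put $\delta=\theta_n-\theta_0$,
$r=\|\delta\|_\infty$ and $\varepsilon=\sqrt{k\log n/n}$. We may assume $r\le1$.
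Let $G(h,h')=P_0[\ell''(\theta_n)hh']$, and let $G_n$ and $\psi_n$ be the
versions of $G$ and $\psi_0$ computed on the second sample. Three bounds hold in
the operator norms induced by $L^2$ on $\cH_k$.
\begin{itemize}
\item By \eqref{eq:taylor}, $\|G-G_0\|=O(r^2)$.
\item Summing variances over an orthonormal basis gives
$\|\psi_n-\psi_0\|=O_p(\sqrt{k/n})$.
\item In that basis, $G_n$ is an average of independent symmetric matrices whose
norms and second moments are $O(k)$. The matrix Bernstein inequality
\citep[Theorem~1.4]{tropp} gives $\|G_n-G\|=O_p(\varepsilon)$.
\end{itemize}
In particular, $G_n$ is uniformly coercive with probability tending to one.

Let $\alpha_k$ and $\delta_k$ be the $G_0$-projections of $\alpha_0$ and $\delta$
onto $\cH_k$. The normal equations give
\begin{equation}\label{eq:normal}
G_n(\alpha_n-\alpha_k,h)=(\psi_n-\psi_0)(h)-(G_n-G_0)(\alpha_k,h)\qquad(h\in\cH_k).
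\end{equation}
Hence $\|\alpha_n-\alpha_k\|_2=O_p(\varepsilon+r^2)$ and
$\|\alpha_n-\alpha_0\|_2=o_p(1)$. By \eqref{eq:taylor}, the bias is
\[
G_0(\alpha_0-\alpha_k,\delta-\delta_k)-G_0(\alpha_n-\alpha_k,\delta_k)+O_p(r^3).
\]
The first term is $O(b_\alpha b_\theta)$, because $\theta_n\in\cH_k$. For the
second, \eqref{eq:normal} with $h=\delta_k$ gives
\[
G_0(\alpha_n-\alpha_k,\delta_k)=(\psi_n-\psi_0)(\delta_k)-(G_n-G)(\alpha_k,\delta_k)
+O_p\{r^3+(\varepsilon+r^2)^2r\}.
\]
The first two terms on the right are centered averages of fixed functions. Since
$\|\alpha_k\delta_k\|_2\lesssim r+b_\alpha\sqrt k\,r$, they are
$O_p(n^{-1/2}r+b_\alpha\varepsilon r)$. Each of $r$, $\varepsilon$ and $b_\alpha$
is $o_p(n^{-1/6})$, so the bias is $o_p(n^{-1/2})$. The empirical process term is
bounded as in the preceding proof, which did not use boundedness of $\alpha_n$
for that term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

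Take $e_0$ small enough that all conditional probabilities in the class are
bounded away from $0$ and $1$.

\textit{Step 1: the upper bound.} The autoDML estimator
$\bar\theta-\bar\alpha P_n[A\ell'(Y,\bar\theta)]$ has variance $O(1/n)$. Put
$\delta=\bar\theta-\theta_P$. For the Halley loss, \eqref{eq:taylor} shows that
its bias is
\[
\int_0^1\Bigl[\delta-\frac{\bar\alpha}{\alpha_P}\{\delta+O(|\delta|^3)\}\Bigr]
=O(ef+e^3).
\]

\textit{Step 2: reduction to approximation.} At each $x$, the pair
$(t,\beta)=(\theta_P(x),\bar\alpha/\alpha_P(x))$ ranges over
\[
D=J\times[1-f,1+f],\qquad J=[\bar\theta-e,\bar\theta+e].
\]
The corresponding propensity is $\pi=\beta/\{\bar\alpha\,\omega(t)\}$. The
conditional law of $(A,AY)$ is affine in $(\pi,\pi\mu(t))$. Comparing the
constant pairs $(\bar\theta,1)$ and $(\bar\theta+n^{-1/2},1)$ by Le Cam's
two-point method gives $\mathfrak M_n\gtrsim n^{-1/2}$.

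Let $\mathcal V=\operatorname{span}\{1/\omega,\mu/\omega\}$, and put
\[
\Delta=\min_{b\in\R,\ V\in\mathcal V}\ \max_{(t,\beta)\in D}|t-b-\beta V(t)| .
\]
We claim that $\mathfrak M_n\ge\Delta$, and may assume $\Delta>0$. By the
Hahn--Banach and Riesz theorems, some signed measure on $D$ of total variation
one annihilates $1$, $\pi$ and $\pi\mu(t)$, and integrates $t$ to $\Delta$. Twice
its positive and negative parts are probability measures $\Lambda_+$ and
$\Lambda_-$. They induce the same average law of $(A,AY)$, and their means of $t$
differ by $2\Delta$.

Divide $[0,1]$ into $B$ equal bins. Define two priors by drawing $(t,\beta)$
independently on each bin, from $\Lambda_+$ or from $\Lambda_-$. The two marginal
laws of the sample agree on the event that no bin contains two observations.
Their total variation distance is therefore at most $n^2/B$. Under each prior,
$\Psi$ has standard deviation at most $e/\sqrt B$. The average of the two Bayes
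risks of any estimator is thus at least $\Delta(1-n^2/B)-e/\sqrt B$. Letting
$B\to\infty$ proves the claim.

\textit{Step 3: the product term.} Let $(b,V)$ attain $\Delta$. Comparing
$\beta=1+f$ with $\beta=1-f$, and then taking $\beta=1$, we get
\begin{equation}\label{eq:two}
|V|\le\Delta/f\quad\text{and}\quad|V(t)-t+b|\le\Delta\qquad\text{on }J .
\end{equation}
The endpoints of $J$ give $e\le\Delta+\Delta/f$, so $\Delta\ge ef/2$.

\textit{Step 4: the remaining terms.} Apply the mean value theorem for finite
differences to the second bound in \eqref{eq:two}. There are $t_1,t_2,t_3\in J$
such that
\begin{equation}\label{eq:fd}
|V'(t_1)-1|\le\Delta/e,\qquad|V''(t_2)|\le4\Delta/e^2,\qquad
|V'''(t_3)|\le27\Delta/e^3 .
\end{equation}
The basis $(1/\omega,\mu/\omega)$ has Wronskian $1/(w^2\mu')$. Hence $\mathcal V$
is the solution space of an equation
\[
V''=pV'+cV,\qquad p=-\{\log(w^2\mu')\}',
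\]
with $c$ smooth. Put $S_0=\max_J|V|$ and $S_1=\max_J|V'-1|$. In both cases below
$\Delta\le e^2$, so the equation and \eqref{eq:fd} give
\begin{equation}\label{eq:S1}
S_1\le e+Ce(1+S_0+S_1).
\end{equation}

For (i), we have $p=0$ and $c=-S\mu/2$, which is bounded away from zero on $J$.
Suppose that $\Delta\le\zeta e^3$ with $\zeta\le1$. By \eqref{eq:fd},
$|V(t_2)|\le Ce$, and so $S_0\le Ce+2e(1+S_1)$. Together with \eqref{eq:S1}, this
gives $S_0+S_1=O(e)$. Then $V'''=cV'+c'V=c(\bar\theta)+O(e)$ on $J$. For small
$e_0$, \eqref{eq:fd} forces $27\zeta\ge|c(\bar\theta)|/2$. Hence
$\Delta\gtrsim e^3$.

For (ii), we have $p(\bar\theta)\ne0$. Suppose that
$\Delta\le\zeta\min(e^2,f)$ with $\zeta\le1$. By \eqref{eq:two} and
\eqref{eq:S1}, $S_0\le\zeta$ and $S_1=O(e)$. Therefore
\[
4\zeta\ge|V''(t_2)|\ge|p(\bar\theta)|-O(e)-C\zeta .
\]
For small $e_0$, this bounds $\zeta$ away from zero. Hence
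$\Delta\gtrsim\min(e^2,f)$. \qed

\end{document}
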